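# Filtering Unstable Switching Diffusions: Fractional-Moment Thresholds and a Rate-Optimal Deep Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies when the optimal nonlinear filter of a linear diffusion modulated by a hidden irreducible Markov chain has bounded error. No stability is assumed, and errors are averaged over time windows of fixed length. For each output derivative up to the first that depends on the mode, we determine the optimal $L^q$ error up to constants, uniformly in time, for all $q$ but one critical value. An explicit ReLU network attains this order. Under nondegenerate noise and an observability condition, we obtain two thresholds for the whole state. If the sensor is fixed and the switching has uniform relative degree $r\ge2$, the mean-square error is bounded if and only if the part of the state on which the switching acts has a negative moment Lyapunov exponent of order $4(r-1)/(2r+1)$. For generic planar systems with one fixed sensor and an oscillatory mode, the order is $2/5$. Finally, when each mode is observable, we give a formula with bounded remainder for the mean-square error of the measured signal, which is a critical case.**

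***Index Terms*—Deep filtering, detectability, moment Lyapunov exponent, switching diffusion.**

## I. Introduction

This article asks whether a possibly unstable linear system can be tracked with bounded error when its dynamics switch at unobserved random times. Without switching, the Kalman–Bucy filter [3] tracks every observable system, however unstable. We show that hidden switching imposes a stability requirement even on the best nonlinear filter. For two classes of systems we identify it exactly: the state must have a bounded moment of a specific fractional order.

Qian, Yin, and Zhang [1] proposed deep filtering for switching diffusions, building on [2]. A neural network maps a window of observations to a state estimate, and its weights and learning rate are found by stochastic approximation. Their examples include an unstable linear system with a hidden mode. Their theory concerns the training recursions. It leaves open how small the filtering error can be, and whether a network can reach that level.

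### A. Earlier Work

When the switching is observed, boundedness of the error is a question about random Riccati equations [4], [5]. When it is hidden, one usually resorts to approximations such as the interacting multiple model filter [6], or to the best linear filter, whose stationary theory assumes mean-square stability [7], [8]. Unstable discrete-time systems with unobserved packet losses are treated in [9]. There the state dynamics do not switch, and the loss process becomes asymptotically observable.

Recent work on hidden switching addresses numerical schemes [10], forgetting and parameter estimation when the continuous state is observed [11], and stabilization by state feedback [12]. The closest precedent for our rates is the logarithmic error law of Khasminskii and Zeitouni [13] for a finite chain observed in white noise. We know of no earlier result that ties the optimal filtering error to moments of fractional order.

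### B. Unnoticed Jumps

The following heuristic explains the exponents. Suppose that the state has size $R$ and that a jump changes the $r$th derivative of the output. The jump goes unnoticed for a time $\delta$ with $R^2\delta^{2r+1}\approx\log R$. Meanwhile the state moves by $R\delta$. Such a jump has just occurred with probability about $\delta$, so the mean-square error is about $R^2\delta^3$. Up to logarithms, this is $R^{4(r-1)/(2r+1)}$.

With a single sensor and $r=1$, a jump is unusually hard to see when the state is near a certain hyperplane. There $\delta\approx R^{-2/5}$, and the state spends a fraction $\delta$ of its time there. This gives $R^2\delta^4=R^{2/5}$.

Our contributions are as follows.

1) For every switching linear system, we find the order of the optimal $L^q$ error of the $k$th output derivative, for $k\le r$ and $q\ne2/(2k+1)$ (Theorem 7). An explicit deep filter attains it (Proposition 4).
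2) Under observability and noise conditions, we obtain the threshold $4(r-1)/(2r+1)$ for the whole state, in any dimension, for fixed sensors and uniform relative degree $r\ge2$ (Theorem 10).
3) For one fixed sensor, nondegenerate noise, and generic modes with no common invariant cone, a bounded moment of order $2/5$ is necessary. In the plane it is also sufficient (Theorem 11).
4) For observable modes, we compute the mean-square error of the measured signal up to a bounded term (Theorem 12).

Section II gives the formulation, and Section III constructs the filter. Section IV contains the main theorems. Examples and remarks follow in Sections V and VI, and the Appendix holds the remaining proofs.

## II. Filtering of Switching Diffusions

Let $\alpha$ be an irreducible Markov chain on $\{1,\dots,m_0\}$, $m_0\ge2$, with generator $Q=(q_{ij})$. Call $(i,j)$ a *transition* if $q_{ij}>0$. The state $X_t\in\mathbb R^d$ and the observation $Y_t$ satisfy

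$$dX_t=F_{\alpha_t}X_t\,dt+\sigma_{\alpha_t}dW_t,\qquad dY_t=G_{\alpha_t}X_t\,dt+dV_t. \tag{1}$$

Here $W$ and $V$ are standard Brownian motions, $X_0$ has moments of all orders, and $X_0,\alpha,W,V$ are independent. Let $\mathcal F_t$ be the full history and $\mathcal Y_t$ the history of $Y$. Positive constants $c,C$ may change from line to line and never depend on $t$.

Set $H_k(i)=G_iF_i^k$. Between jumps, $H_k(\alpha_t)X_t$ is the $k$th derivative of the output when there is no noise. The optimal errors are

$$e(t)=\mathbb E|X_t-\mathbb E[X_t|\mathcal Y_t]|^2,\qquad \bar e(t)=\int_t^{t+1}e(s)\,ds,$$

$$\bar e_{k,q}(t)=\inf_{\hat z}\int_t^{t+1}\mathbb E|H_k(\alpha_s)X_s-\hat z_s|^q\,ds,\qquad q>0.$$

The infimum is over measurable processes adapted to $(\mathcal Y_s)$. The next two conditions are assumed only where stated.

(A1) Each $\sigma_i$ has rank $d$.

(A2) For all $i,j$, if $G_ie^{F_is}x=G_je^{F_js}\tilde x$ for all $s$, then $x=\tilde x$.

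Conditions like (A2) are standard in hybrid observability [16]. It holds if the modes are observable and have pairwise disjoint spectra. By the Cayley–Hamilton theorem, it implies

$$|x-\tilde x|\le C\sum_{l<2d}|H_l(i)x-H_l(j)\tilde x|. \tag{2}$$

For $i=j$, this needs only observability, and the terms with $l<d$ suffice.

Let $\Phi(t,s)$ be the transition matrix of $\dot x=F_{\alpha_t}x$. For a subspace $\mathcal N$ invariant under every $F_i$, let $\Phi_{\mathcal N}$ be the induced map on $\mathbb R^d/\mathcal N$. The moment Lyapunov exponent [21] is

$$\Lambda_{\mathcal N}(p)=\lim_{t\to\infty}t^{-1}\log\max_i\mathbb E\big[\|\Phi_{\mathcal N}(t,0)\|^p\,\big|\,\alpha_0=i\big].$$

The limit exists by submultiplicativity. It is $-\infty$ if $\mathcal N=\mathbb R^d$. Otherwise it is finite and convex, hence continuous, in $p>0$. Write $\Lambda=\Lambda_{\{0\}}$.

Put $n=m_0d$ and $\Gamma^l_{ij}=H_l(j)-H_l(i)$. Let $r$ be the least $l$ such that some $\Gamma^l_{ij}\ne0$. We exclude the trivial case in which there is none; then $r<n$. Let $\mathcal N_l$ be the largest common invariant subspace of the $F_i$ on which all $\Gamma^l_{ij}$ vanish, and set

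$$\rho_l(x)=\operatorname{dist}(x,\mathcal N_l),\qquad a(h,x)=\max_{r\le l<n}\rho_l(x)h^l.$$

The *detection time* $\delta(x)$ is the largest $h\le1$ with $h\,a(h,x)^2\le\log(e/h)$. Given $k$ and $q$, define

$$\gamma=q(k+\tfrac12)-1,\qquad p_l=\frac{2\gamma}{2l+1},\qquad \beta(h)=h^{-k-1/2}\sqrt{\log(e/h)}.$$

For $\gamma>0$ and $k\le r$, solving $\rho_l^2h^{2l+1}=\log(e/h)$ for each $l$ gives

$$\Theta(x):=1+\sum_{l=r}^{n-1}\rho_l(x)^{p_l}\big[\log(e+\rho_l(x))\big]^{(q-p_l)/2}\asymp\delta(x)\,\beta(\delta(x))^q. \tag{3}$$

On an interval of fixed length starting at $t_0$, we use the decomposition

$$X_s=x_s+N_s,\qquad x_s=\Phi(s,t_0)X_{t_0},\qquad N^*=\sup_s|N_s|. \tag{4}$$

Given $\mathcal F_{t_0}$ and $\alpha$, each moment of $N^*$ is bounded by a constant. Also $\rho_l(x_s)\asymp\rho_l(X_{t_0})$. Hence $\mathbb E\Theta(X_s)\asymp\mathbb E\Theta(X_{t_0})$ on the interval, and likewise for $\mathbb E(1+|X_s|)^p$.

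The following three lemmas are proved in the Appendix.

**Lemma 1:** Let $\mathcal E$ be the space of real solutions of $\chi(d/ds)\phi=0$, where $\chi$ is a real monic polynomial of degree $n\ge2$. Let $k<n$.

a) There is $h_0\in(0,1]$ such that for $h\le h_0$ there are weights $|\varpi_{h,\iota}|\le Ch^{-k-1}$ with
$$\phi^{(k)}(0)=\sum_{\iota=1}^n\varpi_{h,\iota}\int_{-\iota h/n}^{-(\iota-1)h/n}\phi\qquad\text{for all }\phi\in\mathcal E.$$

b) For $\phi\in\mathcal E$ and an interval $I$ with $|I|\le2$,
$$\sup_I|\phi^{(k)}|\le C|I|^{-k-1}\sup_{I'}\Big|\int_{I'}\phi\Big|\le C|I|^{-k-1/2}\|\phi\|_{L^2(I)},$$
where $I'$ runs over subintervals of $I$.

c) Let $\phi\in\mathcal E$ have $\max_{[0,1]}|\phi|=1$. Then $\phi$ has at most $C$ zeros in $[0,2]$, and $|\phi|\ge c$ on at least half of $[0,1]$. Moreover, $\int_I\log(1/|\phi|)\le C|I|\log(e/|I|)$ for intervals $I\subset[0,1]$.

Unless stated otherwise, $\chi$ is the product of the characteristic polynomials of the $F_i$, and the lemma is applied componentwise.

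**Lemma 2:** The following hold uniformly in $x$ and the initial mode.

a) For each $l<n$,
$$\int_0^{1/2}P\Big\{\max_{j:\,q_{\alpha_vj}>0}|\Gamma^l_{\alpha_vj}\Phi(v,0)x|\ge c\rho_l(x)\Big\}dv\ge c.$$

b) Suppose that $\{0\}$ and $\mathbb R^d$ are the only closed convex cones invariant under all $e^{F_is}$, $s\ge0$. For each vector $b\ne0$ and mode $i$, there is $T_0$ such that
$$\int_0^{T_0}P\{\alpha_v=i,\ |b'\Phi(v,0)x|\le h|x|\}\,dv\ge ch,\qquad 0<h\le1.$$

**Lemma 3:** Assume (A1). Let $\rho$ be the distance to a common invariant subspace $\mathcal N$, and let $p>0$. Then $\sup_t\mathbb E\rho(X_t)^p<\infty$ if and only if $\Lambda_{\mathcal N}(p)<0$. Moreover, $t^{-1}\log(1+\mathbb E\rho(X_t)^p)\to\Lambda_{\mathcal N}(p)^+$.

A jump from $i$ to $j$ at state $x$ changes the noiseless output, a time $u$ later, by

$$D_{ij}(u;x)=G_je^{F_ju}x-G_ie^{F_iu}x.$$

This function lies in $\mathcal E$, and its derivatives at zero are the $\Gamma^l_{ij}x$. For $0\le u\le h\le1$ and $k<n$, Taylor's formula therefore gives

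$$D^{(k)}_{ij}(u;x)=\frac{d^k}{du^k}\sum_{l<n}\Gamma^l_{ij}x\frac{u^l}{l!}+O\big(h^{1-k}a(h,x)\big)=O\big(h^{-k}a(h,x)\big). \tag{5}$$

## III. A Deep Filter With Adaptive Window

Fix $k<n$ and $t\ge1$. For $h_j=h_02^{-j}$, define the linear estimates and thresholds

$$z_j=\sum_{\iota=1}^n\varpi_{h_j,\iota}\big(Y_{t-(\iota-1)h_j/n}-Y_{t-\iota h_j/n}\big),\qquad b_j=\kappa_0\beta(h_j).$$

Starting from $u_0=z_0$, set componentwise

$$u_j=u_{j-1}+(z_j-b_j-u_{j-1})^+-(u_{j-1}-z_j-b_j)^+. \tag{6}$$

This is a ReLU network whose $j$th layer reads $n+1$ samples of $Y$. Each layer projects the current estimate onto a confidence interval from a shorter window. The idea comes from adaptive nonparametric estimation [14], [15]. The weights depend on the system only through $\chi$.

**Proposition 4:** Fix $q>0$ and take $\kappa_0$ large enough. Almost surely, $u_j$ is eventually constant, with value $u(t)$. For $t\ge1$, the error $\mathbb E|u(t)-H_k(\alpha_t)X_t|^q$ is at most

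a) $C$, if $\gamma<0$;

b) $C\,\mathbb E\Theta(X_t)$, if $\gamma>0$ and $k\le r$.

*Proof:* Work with one component and use (4) with $t_0=t-1$. It suffices to estimate $z=H_k(\alpha_t)x_t$. Write

$$z_j-z=\xi_j+\eta_j+B_j.$$

The term $\xi_j$ comes from $V$ and is centered Gaussian with standard deviation at most $Ch_j^{-k-1/2}$. The term $\eta_j$ comes from $N$, and $|\eta_j|\le CN^*h_j^{-k}$.

Let $J(h)$ count the jumps in $[t-h,t]$. On this interval, the noiseless output is an element of $\mathcal E$ plus a term $1_{\{s\ge\tau\}}D_{\alpha_{\tau-}\alpha_\tau}(s-\tau;x_\tau)$ for each jump time $\tau$. By Lemma 1a) and (5),

$$|B_j|\le CJ(h_j)\,h_j^{-k}a(h_j,X_{t-1}). \tag{7}$$

Let $Z=\sup_j(|\xi_j|+|\eta_j|-b_j)^+$. Gaussian tails give

$$\mathbb E\big[(|\xi_j|-b_j/2)^+\big]^q\le Ch_j^{c\kappa_0^2-q(k+1/2)},$$

which is summable for large $\kappa_0$. Also $(|\eta_j|-b_j/2)^+\le C(N^*)^{2k+1}$, because the left side vanishes unless $h_j^{-1/2}\le CN^*$. Thus $\mathbb EZ^q\le C$.

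Projection onto an interval $I$ satisfies $|\Pi_Iu-z|\le\max\{|u-z|,\operatorname{dist}(z,I)\}$. Consequently, for any $j_*\le L$,

$$|u_L-z|\le2b_{j_*}+Z+\max_{j_*\le j\le L}|B_j|. \tag{8}$$

Almost surely, $B_j=0$ and $|\xi_j|+|\eta_j|\le b_j/2$ for all large $j$. Since $u_j$ is bounded and $b_j\to\infty$, the sequence is eventually constant.

Let $s$ be the time since the last jump, capped at one. Given $\mathcal F_{t-1}$, it has a bounded density on $(0,1)$. For a), take the least $j_*$ with $h_{j_*}\le s$. The bias terms in (8) vanish, and $\int_0^1\beta^q<\infty$.

For b), let $\delta=\delta(X_{t-1})$ and take the least $j_*$ with $h_{j_*}\le\max(s,\delta)$. Since $k\le r$, the function $h^{-k}a(h,x)$ is nondecreasing in $h$. The bias terms are therefore at most $CJ(\delta)\beta(\delta)$. As $\mathbb E[J(\delta)^q|\mathcal F_{t-1}]\le C\delta$, the conditional error is at most

$$C+C\int_\delta^1\beta(s)^qds+C\delta\beta(\delta)^q\le C\delta\beta(\delta)^q.$$

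Now apply (3). ■

**Remark 5:** In case b), stopping after $L$ layers adds at most $C2^{-L}\mathbb E|X_{t-1}|^q$ to the bound. Indeed, when $L<j_*$, apply (8) with $L$ in place of $j_*$ and use (7). Moments of $X_t$ grow at most exponentially, so $O(t)$ layers and samples suffice at time $t$.

## IV. Asymptotic Properties of the Optimal Error

### A. Output Derivatives

The lower bounds rest on a two-point testing argument.

**Lemma 6:** Fix $q>0$, a transition $(i,j)$, and matrices $T_1,\dots,T_{m_0}$. Condition on $\mathcal F_v$, with $\alpha_v=i$ and $X_v=y$, and put $y_u=e^{F_i(h-u)}y$. Suppose that

$$\int_0^u|D_{ij}(s;y_u)|^2ds\le\tfrac18\log(1/h)\quad\text{for all }u\in[0,h],$$

and that $|(T_je^{F_ju}-T_ie^{F_iu})y_u|\ge\kappa$ on at least half of $[0,h]$. If $h\le c$ and $\kappa\ge C$, every $\mathcal Y_{v+h}$-measurable estimate of $T_{\alpha_{v+h}}X_{v+h}$ has conditional $q$th-moment error at least $ch\kappa^q$.

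*Proof:* Condition also on $W$, and restrict to the event $\sup_{s\le h}|W_{v+s}-W_v|\le1$. It has probability at least $1/2$.

Let $P_*$ be the law of the observations on $[v,v+h]$ if there is no jump. Let $P_u$ be their law if there is a single jump, to $j$, at time $v+h-u$. Integration by parts shows that the process noise contributes at most $C$ to the state in either case. Thus the signals have squared $L^2$ distance at most $\frac12\log(1/h)$. For at least half of the values of $u$, the targets differ by at least $\kappa/2$.

Let $\mathcal A$ be the event that the estimate is at least $\kappa/4$ from the no-jump target. If $P_*(\mathcal A)\ge h$, we are done, since no jump occurs with probability at least $c$. Otherwise, the Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$P_u(\mathcal A)\le(h\cdot h^{-1/2})^{1/2}\le\tfrac12.$$

For those values of $u$, the error is then at least $\kappa/4$ with probability at least $1/2$. The corresponding paths of $\alpha$ have total probability at least $ch$. ■

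**Theorem 7:** Consider any system (1), and let $q>0$.

a) If $k<n$ and $q<2/(2k+1)$, then $\sup_{t\ge1}\bar e_{k,q}(t)<\infty$.

b) If $k\le r$ and $q>2/(2k+1)$, then
$$1+\bar e_{k,q}(t)\asymp\mathbb E\Theta(X_t),\qquad t\ge1.$$

c) In case b), assume (A1). Then $\bar e_{k,q}$ is bounded if and only if $\Lambda_{\mathcal N_l}(p_l)<0$ for all $r\le l<n$. Moreover,
$$\lim_{t\to\infty}t^{-1}\log(1+\bar e_{k,q}(t))=\max_{r\le l<n}\Lambda_{\mathcal N_l}(p_l)^+.$$

*Proof:* Proposition 4 gives the upper bounds. Part c) follows from b), Lemma 3, and continuity of the exponents, since the logarithms in (3) have positive powers.

For the lower bound, condition on $\mathcal F_t$, and put $x=X_t$ and $\delta=\delta(x)$. We may assume that $\delta$ is below any fixed constant, since otherwise $\Theta(x)\le C$. Let $h=\varepsilon\delta$ for a small constant $\varepsilon$, and write $a=a(h,x)$. Then

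$$\varepsilon^{2n}\log(e/\delta)\le ha^2\le\varepsilon\log(e/\delta).$$

Choose $l\ge r$ with $a=\rho_l(x)h^l$. Both $a$ and $\rho_l(x)$ are large when $\delta$ is small.

Apply Lemma 2a) and restrict to $N^*\le C$ in (4). We obtain a set of outcomes and times $v\in[t,t+1/2]$, of $P\otimes dv$ measure at least $c$, on which $y=X_v$ satisfies

$$|\Gamma^l_{ij}y|h^l\ge ca,\qquad a(h,y)\le Ca$$

for some transition $(i,j)$ with $i=\alpha_v$.

By (5), the integral in Lemma 6 is at most $Cha^2$. This is at most $\frac18\log(1/h)$ for small $\varepsilon$. For $T_i=H_k(i)$, the difference of the targets is

$$D^{(k)}_{ij}(u;y_u)=\pi^{(k)}(u)+O(h^{1-k}a),\qquad\pi(u)=\sum_{m<n}\Gamma^m_{ij}y\,\frac{u^m}{m!}.$$

Here we used $\rho_m(y_u-y)\le Ch\rho_m(y)$. Since $l\ge k$, the polynomial $s\mapsto h^k\pi^{(k)}(hs)$ has a coefficient of size at least $ca$. By Lemma 1c) with $\chi(z)=z^n$, we may take $\kappa=ch^{-k}a\ge c\beta(\delta)$.

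Lemma 6 gives an error of at least $c\delta\beta(\delta)^q$ at time $v+h$. Since $h$ is $\mathcal F_t$-measurable, integration over $v$ and (3) finish the proof. ■

**Corollary 8:** Under (A2), for each $q<2/(4d-1)$ there is a filter with $\sup_{t\ge1}\mathbb E|X_t-\hat X_t|^q<\infty$, however unstable the system is.

*Proof:* By (2), $x$ is a Lipschitz function of $(H_l(i)x)_{l<2d}$, and the function is the same for all $i$. Apply a Lipschitz extension of it to the estimates in Proposition 4a). ■

### B. Uniform Relative Degree

To bound the mean-square error of the whole state, we compare two samples from the posterior. Let $T\ge1$ and $t\in[T,T+1]$. Given $\mathcal Y_t$, let $(\tilde X,\tilde\alpha)$ be an independent copy of $(X,\alpha)$ on $[0,t]$. Then $\mathbb E|X_t-\tilde X_t|^2=2e(t)$.

Decompose both copies by (4) with $t_0=T-1$, and set

$$w=x-\tilde x,\qquad y=G_\alpha x-G_{\tilde\alpha}\tilde x.$$

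The jumps of the two chains cut $[T-1,t]$ into *pieces*.

**Lemma 9:** There is a random variable $\Omega\ge1$, with each moment bounded uniformly in $T$ and $t$, such that there are at most $\Omega$ pieces and

$$\sup_I|y^{(l)}|\le C\Omega|I|^{-l-1/2}\sqrt{\log(4/|I|)},\qquad l<n, \tag{9}$$

for every subinterval $I$ of a piece. Under (A2), $|w|\le C\Omega^C$ on the longest piece.

*Proof:* Put $\tilde V=Y-\int G_{\tilde\alpha}\tilde X\,ds$. The triples $(\tilde X,\tilde\alpha,\tilde V)$ and $(X,\alpha,V)$ have the same law. Let $\Omega$ be the sum, over the two copies, of

$$1+J+N^*+\sup_{T-1\le s<s'\le t}\frac{|V_{s'}-V_s|}{\sqrt{(s'-s)\log(4/(s'-s))}},$$

where $J$ counts the jumps in $[T-1,t]$. The last term is the Lévy modulus constant, which has Gaussian tails.

Both copies produce the same $Y$. Hence, for any interval $I'$, the integral $\int_{I'}y$ is the increment of $\tilde V-V$ over $I'$, up to an error $C\Omega|I'|$. On a piece, $y\in\mathcal E$, so Lemma 1b) gives (9). The longest piece has length at least $1/\Omega$, and (2) gives the last assertion. ■

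If $\alpha$ were observed, we could take $\tilde\alpha=\alpha$, and the lemma would give a bounded mean-square error. The thresholds below are thus caused by hiding the mode.

**Theorem 10:** Assume (A2). Let $G_i=G$ and $F_i=F+BA_i$, with the $F_i$ not all equal. Suppose that, for some $r\ge2$,

$$GF^lB=0\quad(l<r-1),\qquad GF^{r-1}B\text{ is injective}.$$

Let $\mathcal N$ be the largest common invariant subspace on which the $F_i$ agree. Put $\rho=\operatorname{dist}(\cdot,\mathcal N)$ and

$$p=\frac{4(r-1)}{2r+1}.$$

Then, for $t\ge1$,

$$1+\bar e(t)\asymp1+\mathbb E\Big[\rho(X_t)^p\log^{1-p/2}(e+\rho(X_t))\Big].$$

Under (A1), $\bar e$ is bounded if and only if $\Lambda_{\mathcal N}(p)<0$, and $t^{-1}\log(1+\bar e(t))\to\Lambda_{\mathcal N}(p)^+$.

No minimum-phase assumption is needed. When $B$ is a single column, the rank condition simply defines the relative degree.

*Proof:* We have $H_l(i)=GF^l$ for $l<r$, and $\Gamma^r_{ij}=GF^{r-1}B(A_j-A_i)$. Hence $r$ is the index of Section II, and $\mathcal N=\mathcal N_r\subset\mathcal N_l$ for all $l$. For $k=r-1$ and $q=2$, the term $l=r$ dominates (3), and $p_r=p$. Theorem 7 gives the lower bound.

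For the upper bound, we eliminate the switching input as in unknown-input observers [17]. Choose $U$ with $UGF^{r-1}B=B$. Put

$$\Pi=I-UGF^{r-1},\qquad z=GF^{r-1}w,\qquad\zeta=\Pi w.$$

Since $\Pi B=0$, we have $w=\zeta+Uz$ and $\dot\zeta=\Pi F(\zeta+Uz)$. Gronwall's inequality, started on the longest piece, yields

$$|w_t|\le C\Big(\Omega^C+|z_t|+\int_{T-1}^t|z_s|\,ds\Big).$$

For $s\le t$, conditioning on $\mathcal Y_t$ gives a mean-square error no larger than conditioning on $\mathcal Y_s$. Proposition 4 therefore gives $\mathbb E|z_s|^2\le C\,\mathbb E\Theta(X_T)$ for $s\ge1$, and this bound is trivial for $s<1$. Thus $e(t)\le C\,\mathbb E\Theta(X_T)$. The remaining claims follow from Lemma 3 as before. ■

### C. A Single Sensor

For generic systems with a fixed sensor, $r=1$, so Theorem 10 does not apply. A fractional threshold appears nonetheless.

**Theorem 11:** Let $G_i=g'$ for a nonzero vector $g$.

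a) Suppose that the cone condition of Lemma 2b) holds and that $F_j-F_i$ is invertible for some transition. Then, for some $T_1$,
$$\int_t^{t+T_1}e(s)\,ds\ge c\,\mathbb E|X_t|^{2/5}-C.$$
In particular, under (A1), boundedness of $\bar e$ requires $\Lambda(2/5)<0$.

b) Let $d=2$ and assume (A2). Suppose that, for all $i\ne j$ and all modes $m$, the matrices
$$\begin{bmatrix}g'(F_j-F_i)\\ g'(F_j^2-F_i^2)\end{bmatrix},\qquad\begin{bmatrix}g'(F_j-F_i)\\ g'(F_j-F_i)F_m\end{bmatrix} \tag{10}$$
are invertible. Then $\bar e(t)\le C_\varepsilon\mathbb E(1+|X_t|)^{2/5+\varepsilon}$ for all $\varepsilon>0$ and $t\ge1$.

Under (A1) and the hypotheses of both parts, $\bar e$ is bounded if and only if $\Lambda(2/5)<0$, and $\limsup_{t\to\infty}t^{-1}\log(1+\bar e(t))=\Lambda(2/5)^+$.

In the plane, the cone condition holds as soon as one mode has nonreal eigenvalues. The other conditions on $(g,F_1,\dots,F_{m_0})$ hold outside a proper algebraic set.

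*Proof of a):* Condition on $\mathcal F_t$, with $R=|X_t|$ large, and let $h=R^{-2/5}$. Apply Lemma 2b) with $b'=g'(F_j-F_i)$, and restrict to $N^*\le C$. On a set of outcomes and times $v$ of measure at least $ch$,

$$\alpha_v=i,\qquad|X_v|\asymp R,\qquad|g'(F_j-F_i)X_v|\le ChR.$$

In Lemma 6, we then have $|D_{ij}(s;y_u)|\le CRh^2$, so the integral is at most $CR^2h^5=C$. For $u\ge h/2$, the two states differ by at least $cRh$. The integrated error is therefore at least $ch\cdot h(Rh)^2=cR^{2/5}$. ■

*Proof of b):* Use the two copies of Lemma 9. Put $R=2+|X_{T-1}|$, define $\tilde R$ likewise, and let

$$M=\max(R,\tilde R),\qquad K=M^\varepsilon,\qquad0<\varepsilon\le1/100.$$

Since $|w_t|\le CM$, the events $\{\Omega>K\}$ and $\{M\le C_\varepsilon\}$ contribute a bounded amount to $\mathbb E|w_t|^2$. We work outside them, so constants can be absorbed into powers of $K$. There are at most $K$ pieces, and on any subinterval $I$ of a piece,

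$$|y^{(l)}|\le K^2|I|^{-l-1/2},\qquad l\le3. \tag{11}$$

This follows from (9) if $|I|\ge M^{-3}$, and from $|y^{(l)}|\le CM$ otherwise. Call a piece *mismatched* if $\alpha\ne\tilde\alpha$ on it.

*Step 1: Mismatched pieces are short.* Let $s_0$ be the left endpoint of the longest piece. By (2) and (11), $|w_{s_0}|\le K^6$. Hence $R$, $\tilde R$, $|x_s|$, and $|\tilde x_s|$ are all comparable to $M$.

Let $\ell(s)$ be the total mismatched time in $[s_0,s]$. Gronwall's inequality gives $|w_s|\le C(K^6+M\ell(s))$. On a piece with modes $(i,j)$,

$$y^{(l)}=g'(F_i^l-F_j^l)x+g'F_j^lw. \tag{12}$$

By the first matrix in (10), there is $c_1>0$ such that $|\dot y|+|\ddot y|\ge cM$ at mismatched times with $\ell(s)\le c_1$. By (11), a mismatched interval of such times within one piece has length at most $KM^{-2/5}$. The total is at most $K^2M^{-2/5}<c_1$, so $\ell$ never reaches $c_1$.

Thus every mismatched piece after $s_0$ has length at most $KM^{-2/5}$, and

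$$|w|\le K^3M^{3/5}\quad\text{on }[s_0,t]. \tag{13}$$

*Step 2: A large error requires two coincidences.* Suppose that $|w_t|\ge M^{1/5}$. Choose a dyadic $h$ with $h^{-3}\le|w_t|^2<8h^{-3}$, and put $H=K^4h$. Then

$$K^{-2}M^{-2/5}\le h\le2M^{-2/15},\qquad[t-H,t]\subset[s_0,t].$$

By (13), $|w|\le K^5Mh$ on this interval.

Assume that each chain jumps at most once in $[t-H,t]$. The interval then splits into at most three parts, one of length at least $H/3$. By Step 1, that part is not mismatched. Let $\tau$ be its right endpoint. Observability in the plane and (11) give

$$|w_\tau|\le CK^2H^{-3/2}=CK^{-4}h^{-3/2}.$$

Hence $\tau<t$, and $\tau$ is a jump time of one chain. Put $s=t-\tau$. At most two pieces follow $\tau$. Since $|w_t|\ge h^{-3/2}$, the longest mismatched one, $I$, has $|I|\ge ch^{-3/2}/M$.

We claim that, at some point of $I$,

$$|\dot y|\le CK^2s^{-1/2}/|I|.$$

If $|I|\ge s/2$, this follows from (11). Otherwise, $I$ starts at $\tau$ and is followed by a piece longer than $s/2$. The function $y$ is continuous because the sensor is fixed. Applying (11) on the two neighboring intervals bounds $|y|$ by $CK^2s^{-1/2}$ at both ends of $I$. The mean value theorem proves the claim.

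Now use (12) with $l=1$. Moving from that point to $\tau$, or from one copy to the other, changes the state by at most $CK^5Mh$. Also $h\le K^2h^{3/2}s^{-1/2}$. Both copies therefore satisfy

$$\min_{i\ne j}|g'(F_j-F_i)x_\tau|\le CK^7Mh^{3/2}s^{-1/2}. \tag{14}$$

*Step 3: The coincidences are rare.* For a single copy, put $K_1=R^\varepsilon$. Let $\mathcal A_h(t)$ be the event that $[t-K_1^5h,t]\cap[T-1,t]$ contains either two jumps, or a jump time $\tau$ with

$$\min_{i\ne j}|g'(F_j-F_i)x_\tau|\le K_1^8|x_\tau|\,h^{3/2}(t-\tau)^{-1/2}.$$

By Step 2 and the equality in law of the copies,

$$e(t)\le C_\varepsilon\mathbb ER^{2/5}+C\,\mathbb E\sum_hh^{-3}1_{\mathcal A_h(t)}, \tag{15}$$

where $h$ runs over dyadic numbers in $[K_1^{-3}R^{-2/5},1]$.

Between jumps, $f=g'(F_j-F_i)x$ satisfies $|f|+|\dot f|\ge c|x|$, by the second matrix in (10). It has a bounded number of monotone branches by Lemma 1c). Thus the time spent with $|f|\le\eta|x|$ between two consecutive jumps is at most $C\eta$. Since the jump intensity is bounded,

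$$\int_T^{T+1}P(\mathcal A_h(t)\,|\,\mathcal F_{T-1})\,dt\le CK_1^{10}h^2+C\int_0^{K_1^5h}K_1^8h^{3/2}s^{-1/2}ds\le CK_1^{11}h^2.$$

Substitution in (15) gives $\bar e(T)\le C_\varepsilon\mathbb ER^{2/5+14\varepsilon}$, which proves b). The final assertions follow from Lemma 3 and continuity of $\Lambda$. ■

### D. The Measured Signal

The mean-square error of $G_{\alpha_t}X_t$ corresponds to $k=0$ and $q=2$. This is a critical case omitted from Theorem 7, and it admits a sharper answer. Set

$$\omega_{ij}(x)=1+|(F_j-F_i)x|+|(G_j-G_i)x|^2.$$

**Theorem 12:** If every pair $(G_i,F_i)$ is observable, then uniformly in $t\ge1$,

$$\bar e_{0,2}(t)=2\int_t^{t+1}\mathbb E\sum_{j\ne\alpha_s}q_{\alpha_sj}\log\omega_{\alpha_sj}(X_s)\,ds+O(1). \tag{16}$$

Each jump thus costs twice the logarithm of the precision with which its time can eventually be located. The proof is in the Appendix.

## V. Examples

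Write $\mathsf J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

### A. Example 1: A Planar System With One Sensor

Take $F_1=I+\mathsf J$, $F_2=-2I+\mathsf J$, $\sigma_i=I$, $g=(1,0)'$, and $q_{12}=q_{21}=\nu$. All hypotheses of Theorem 11 hold. Here $\Lambda(p)$ is the largest eigenvalue of $Q+p\operatorname{diag}(1,-2)$, which is negative exactly when $\nu>2p$.

The noiseless system is almost surely exponentially stable for every $\nu>0$. The state has bounded second moment if and only if $\nu>4$. The optimal filter has bounded error $\bar e$ if and only if

$$\nu>4/5.$$

### B. Example 2: A Maneuvering Target

A planar target starts at rest, and its velocity satisfies $dv=\theta_{\alpha_t}\mathsf Jv\,dt+dW$. The turn rates $\theta_i$ are distinct, and the position is observed in white noise.

Theorem 10 applies with $r=2$ and $\rho(X)=|v|$. Given $\alpha$, the velocity $v_t$ has law $N(0,tI)$. As $t\to\infty$, Theorems 10 and 12 give

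$$\bar e(t)\asymp t^{2/5}(\log t)^{3/5},\qquad\bar e_{0,2}(t)=\nu\log t+O(1),$$

where $\nu$ is the stationary jump rate. No filter tracks even the position with bounded mean-square error.

## VI. Further Remarks

1) We have not proved that $\Lambda(2/5)<0$ is sufficient for generic single-sensor systems with $d\ge3$. There the state can approach subspaces on which several output derivatives miss a jump, and Step 1 of the proof fails. Theorem 11 also gives no necessary condition for systems with an invariant cone.
2) The shrinking windows in (6) matter. In the fixed-step scheme [1, eq. (2)] for (1) with a fixed sensor, $y_0,\dots,y_n$ and $x_{n-1}$ depend on the chain only through $\alpha_0,\dots,\alpha_{n-2}$. Given these variables, every value of $\alpha_{n-1}$ has probability bounded below. Any estimate of $x_n$ therefore has mean-square error at least $c\max_{i,j}\mathbb E|(F_j-F_i)x_{n-1}|^2$, with $c$ depending on the step. A second moment replaces the fractional one.
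3) The network (6) is constructed directly. Whether stochastic gradient training finds a network of the same quality is not addressed here.

## Appendix

*Proof of Lemma 1:* For $l<n$, let $\phi_l\in\mathcal E$ satisfy $\phi_l^{(m)}(0)=1_{\{m=l\}}$ for $m<n$. The functions $s\mapsto h^{-l}\phi_l(hs)$ are linearly independent. They extend continuously in $C^n[-1,0]$ to $h\in[0,2]$, with values $s^l/l!$ at $h=0$. Equivalence of norms, uniform in $h$ by compactness, gives b).

A polynomial of degree less than $n$ with zero integral over $n$ adjacent cells vanishes. The matrix of cell integrals thus has a bounded inverse for small $h$, which gives a).

If $\phi$ has $n$ zeros in an interval of length $h$, Rolle's theorem and the differential equation give

$$\max_{l<n}\sup|\phi^{(l)}|\le Ch\max_{l<n}\sup|\phi^{(l)}|$$

on that interval. For small $h$, this forces $\phi=0$, so the number of zeros is bounded.

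Nazarov's inequality [20] states that a sum $\phi$ of $n$ exponentials with complex exponents $\lambda_m$ satisfies

$$\max_{[0,1]}|\phi|\le e^{\max|\operatorname{Re}\lambda_m|}(C/|A|)^{n-1}\sup_A|\phi|$$

for measurable $A\subset[0,1]$ of positive measure, with $C$ absolute. Multiple roots follow by a limit. In c), the set $\{|\phi|\le\eta\}$ therefore has measure at most $C\eta^{1/(n-1)}$. This gives the bound on half of $[0,1]$, and integration gives the logarithmic bound. ■

*Proof of Lemma 2:* Fix a sequence of modes $i_0,\dots,i_m$ linked by transitions. Under $P\otimes dv$, the sojourn times $t_0,\dots,t_m$ up to time $v=\sum t_\iota$ have a positive continuous density, and

$$\Phi(v,0)=e^{F_{i_m}t_m}\cdots e^{F_{i_0}t_0}.$$

By irreducibility, any product of matrices $e^{F_is}$, $s\ge0$, has this form with some times set to zero. The first and last modes can be prescribed.

For a), the $P\otimes dv$ integral of the maximum is a seminorm in $x$. Suppose that it vanishes at $x$. By analyticity in the sojourn times, $\Gamma^l_{ij}$ annihilates the whole orbit of $x$ for every transition, and hence for all $i,j$. The span of the orbit is invariant, so $x\in\mathcal N_l$. The seminorm is therefore at least $c\rho_l(x)$. Its integrand is at most $C\rho_l(x)$, and a) follows.

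For b), let $|x|=1$. The functional $b'$ takes both signs on the forward orbit of $x$, since otherwise the orbit would generate a forbidden cone. Hence, for one sequence of modes ending at $i$, the function $f=b'\Phi(v,0)x$ has opposite signs on two equal small balls of positive sojourn times. This persists for nearby $x$.

Each segment joining corresponding points of the two balls contains a zero of $f$. Since $f$ is Lipschitz, $|f|\le h$ on a portion of the segment of length at least $ch$. Fubini's theorem and a finite cover of the unit sphere prove b). ■

*Proof of Lemma 3:* The argument is standard; compare [22]. Pass to the quotient, so that $\rho=|\cdot|$. Split the stochastic convolution into unit intervals. Minkowski's inequality for $p\ge1$, or subadditivity for $p<1$, gives the upper growth bound. It also gives boundedness when $\Lambda(p)<0$.

Given $\alpha$ and $X_0$, the state is Gaussian, with covariance of trace at least $c\int_0^t\|\Phi(t,s)\|^2ds$. The law of $\alpha_1$ dominates a multiple of the stationary law. With a two-sided stationary chain on the right, we obtain, for $t\ge2$,

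$$\mathbb E|X_t|^p\ge c\,\mathbb E\Big(\int_0^{t-1}\|\Phi(0,-s)\|^2ds\Big)^{p/2}\ge c\,\mathbb E\sup_{0\le s\le t-1}\|\Phi(0,-s)\|^p.$$

The last step uses that $\log\|\Phi(0,-s)\|$ is Lipschitz in $s$. This gives the lower growth bound.

If the left side is bounded, the integral converges almost surely, so $\Phi(0,-s)\to0$. Dominated convergence gives $\mathbb E\|\Phi(0,-s)\|^p\to0$. Submultiplicativity then yields $\Lambda(p)<0$. ■

*Proof of Theorem 12:* We use Duncan's theorem [18]. If a square-integrable signal $S$ is independent of $V$ and $dY=S\,ds+dV$, then the mutual information $\mathcal I(S;Y)$ is half the integrated mean-square filtering error of $S$.

Shift time so that $[t,t+1]$ becomes $[0,1]$, and let $\mathcal Y_-$ denote the earlier observations. Use (4), and put $S=G_\alpha X$. Let $\tau_1<\dots<\tau_J$ be the jump times and $i_0,\dots,i_J$ the modes. Between the $m$th jump and the next, write $x_s=e^{F_{i_m}s}z_m$. For $(i,j)=(i_{m-1},i_m)$, set

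$$\psi_m(u)=e^{-F_ju}e^{F_iu},\qquad\bar\omega_m(z)=\max_{u\in[0,1]}\omega_{ij}(e^{F_iu}z).$$

Then $z_m=\psi_m(\tau_m)z_{m-1}$ and $|\dot\psi_m(u)z|\asymp|(F_j-F_i)e^{F_iu}z|$. A jump at time $u$ adds $1_{\{s\ge u\}}\phi_u(s)$ to the noiseless output, where, with $z=z_{m-1}$,

$$\begin{aligned}\phi_u(s)&=G_je^{F_js}\psi_m(u)z-G_ie^{F_is}z\\&=(G_j-G_i)e^{F_is}z+G_je^{F_js}(\psi_m(u)-\psi_m(s))z.\end{aligned} \tag{17}$$

By compensation, the integral in (16) equals $\mathbb E\sum_m\log\omega_{i_{m-1}i_m}(X_{\tau_m})$. Replacing $X$ by $x$ changes it by $O(1)$. Each jump time has a bounded density given the preceding jumps, so Lemma 1c) allows us to replace $\omega$ by $\bar\omega$. It remains to prove

$$\tfrac12\bar e_{0,2}=\mathcal J+O(1),\qquad\mathcal J=\mathbb E\sum_m\log\bar\omega_m(z_{m-1}).$$

*Step 1: Upper bound.* Let $\hat z_m$ be the componentwise integer part of $z_m$. Round $\tau_m$ down to a multiple $\hat\tau_m$ of $1/\lceil\bar\omega_m(\hat z_{m-1})\rceil$. Let $\Xi$ consist of $J$, the modes, and all $\hat z_m,\hat\tau_m$.

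The entropy of $J$ and the modes is bounded. Each $\hat z_m$ lies within a bounded distance of $\psi_m(\hat\tau_m)\hat z_{m-1}$. By Proposition 4a) and observability, $z_0$ can be estimated from $\mathcal Y_-$ and $i_0$ with a bounded error moment of some positive order. An integer vector with such a moment has bounded entropy. The chain rule therefore bounds the entropy of $\Xi$ given $\mathcal Y_-$ by $\mathcal J+C$.

Define

$$\hat S_s=G_{i_0}e^{F_{i_0}s}\hat z_0+\sum_m1_{\{s\ge\hat\tau_m\}}\big(G_{i_m}e^{F_{i_m}s}\hat z_m-G_{i_{m-1}}e^{F_{i_{m-1}}s}\hat z_{m-1}\big).$$

By (17), $|\phi_{\tau_m}|^2\le C\bar\omega_m$ on $[\hat\tau_m,\tau_m]$, an interval of length at most $C/\bar\omega_m$. Hence $\|S-\hat S\|_{L^2}\le C(1+J+N^*)$. Apply Duncan's theorem given $\mathcal Y_-$, and then given $(\mathcal Y_-,\Xi)$:

$$\tfrac12\bar e_{0,2}=\mathcal I(S;Y|\mathcal Y_-)\le\mathcal J+C+\tfrac12\mathbb E\|S-\hat S\|_{L^2}^2\le\mathcal J+C.$$

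*Step 2: Isolating the jumps.* Take the coarsest dyadic partition of $[0,1]$ in which each cell containing a jump contains only one and is followed by a jump-free cell. Call its mesh $h$. The smallest gap among $\tau_1,\dots,\tau_J,1$ is at most $u$ with probability $O(u)$. Thus $\mathbb E[J\log(e/h)]\le C$.

Reveal $h$, the occupied cells, and the modes. The jump times are then independent, with densities at most $C/h$ on their cells. For an occupied cell $[v,v+h)$, consider $I=[v,v+2h]$ and reveal $\mathcal F_v$ as well. These intervals have disjoint interiors, and extra information can only decrease the error. It therefore suffices to bound the conditional information $\mathcal I$ on each $I$ from below.

Let $U$ be the jump time in $I$. Write the signal as $S^U+S^N$, where $S^u$ is the noiseless output and $|S^N|\le CN^*$. Let $\tilde U$ be an independent copy of $U$, with expectation $\tilde{\mathbb E}$, and put $D=S^{\tilde U}-S^U$. Norms below are in $L^2(I)$.

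As in [19], use the variational inequality

$$\mathcal I\ge\mathbb E\log\frac{L(U,Y)}{\tilde{\mathbb E}L(\tilde U,Y)},\qquad L(u,Y)=\exp\Big(\tfrac14\int_I(S^u)'dY-\tfrac18\|S^u\|^2\Big).$$

The bound $\langle D,S^N\rangle\le\frac14\|D\|^2+\|S^N\|^2$ and Jensen's inequality in $V$ give

$$\mathcal I\ge-\mathbb E\log\tilde{\mathbb E}e^{-\|D\|^2/32}-\tfrac14\mathbb E\|S^N\|^2. \tag{18}$$

*Step 3: Information in one jump.* Observability on the jump-free cell and Lemma 1b) give

$$\|D\|^2\ge ch^{2d-1}|(\psi_m(U)-\psi_m(\tilde U))z|^2.$$

Let $f$ be the component of $\psi_m(\cdot)z$ with the largest $\max_{[0,1]}|\dot f|$. Its derivative solves a fixed constant-coefficient equation, so Lemma 1c) applies to it. A change of variables on each monotone branch of $f$ gives

$$\mathbb E\big[|\dot f(U)|\,\tilde{\mathbb E}e^{-\|D\|^2/32}\big]\le Ch^{-d-1/2}. \tag{19}$$

Next, let $u_1<u_2$ be the ordered values of $U,\tilde U$. Up to sign, $D=\phi_{u_1}$ on $[u_1,u_2]$. On the rest of $I$ to the right, whose length is at least $u_2-u_1$, it equals $\phi_{u_1}-\phi_{u_2}$. Applying Lemma 1b) on these two intervals gives

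$$|\phi_{u_1}(u_1)|+|\phi_{u_2}(u_2)|\le C\|D\|(u_2-u_1)^{-1/2}.$$

Since $\phi_u(u)=(G_j-G_i)e^{F_iu}z$, it follows that

$$|(G_j-G_i)e^{F_iU}z|^2\,\tilde{\mathbb E}e^{-\|D\|^2/32}\le C/h. \tag{20}$$

Insert (19), using Jensen's inequality, and (20) separately into (18). By Lemma 1c), each expected logarithm can be replaced by the logarithm of the maximum over $[0,1]$, at a cost $C\log(e/h)$. A function that vanishes identically is omitted. Together with $\mathcal I\ge0$, this yields

$$\mathcal I\ge\log\bar\omega_m(z_{m-1})-C\log(e/h)-\tfrac14\mathbb E\|S^N\|^2.$$

Summing over the jumps, taking expectations, and applying Duncan's theorem gives $\frac12\bar e_{0,2}\ge\mathcal J-C$. ■
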